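# The Limits of Order in Total Higher-Order Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

Charalambidis, Kostopoulos, Nomikos and Rondogiannis proved that stratified $(k+1)$-Order Datalog$^\neg$ captures $k$-EXPTIME for $k\ge1$, using either existential predicate variables or partial applications of order $k$. We study how far the use of these two constructs can be reduced. The *rank* of a program is the largest order at which it uses either of them. A program is *total* if its well-founded model never leaves an output atom undefined, as is the case for stratified programs.

We prove that a total program of rank $j$, whatever its order, defines a query in the $j$-fold exponential hierarchy. Hence total programs need rank at least $k-1$ to express all of $k$-EXPTIME, and rank $k$ unless $k$-EXPTIME equals the $(k-1)$-fold exponential hierarchy. Without either construct, they drop from ELEMENTARY into the polynomial hierarchy PH. This last bound is exact in the non-uniform setting: with built-in relations, the Boolean queries of total rank-0 programs are precisely those in PH/poly. Without built-in relations there is a sharp threshold. Total rank-0 programs of order four express every Boolean query in NP or coNP, while those of order three express neither Hamiltonicity nor parity.

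## 1 Introduction

In several declarative languages, each additional order buys one exponential of computing time. Jones (2001) established this for read-only functional programs, and Charalambidis et al. (2019) for positive Higher-Order Datalog over ordered databases. Using the semantics for negation of Bogaerts et al. (2024), Charalambidis et al. (2025) removed the ordering assumption: for $k\geq1$, both $(k+1)$-Order Datalog$^\neg$ and its stratified fragment capture $k$-EXPTIME under the well-founded semantics. Restricting the stratified fragment to linear recursion gives $(k-1)$-EXPSPACE (Charalambidis et al. 2026).

The simulation of Charalambidis et al. (2025) creates relations by means of existential predicate variables. The authors show that such a variable can be traded for a partial application of the same order. Either way, one of the two constructs is used at order $k$. We ask whether this is necessary, or whether they could be used at a lower order in a program whose own order is much higher.

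We answer this question for *total* programs, which always answer true or false. Totality by itself costs no expressive power, either at order one (Flum et al. 1997) or, by the result on stratified programs, at higher orders. A limitation of total programs also applies to every syntactic class that guarantees a two-valued well-founded model. We call the largest order of an existential predicate variable or partial application in a program its *rank*. We write $j$-EXPH for $j$-fold exponential time with a constant number of alternations, so that $0$-EXPH is PH.

**Table 1.** Total programs under the well-founded semantics. The first row is due to Charalambidis et al. (2025).

| Rank | Order | Can express | Limitation |
|---|---|---|---|
| $\le k$ | $k+1\ge2$ | $k$-EXPTIME | within $k$-EXPTIME |
| $\le j$ | any | Boolean $j$-NEXPTIME and co-$j$-NEXPTIME, at order $j+4$ | within $j$-EXPH |
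| $0$ | $\le3$ | | no Hamiltonicity, no parity |
| $0$, with built-in relations | any | Boolean PH/poly | within PH/poly |

Our contributions, collected in Table 1, are the following.

- Every total program of rank $j$ defines a query in $j$-EXPH, regardless of its order. Surplus orders can therefore add alternations, but they cannot build a tower of exponentials. For total programs expressing all of $k$-EXPTIME, the known rank $k$ cannot be lowered by two. It can be lowered by one only if $k$-EXPTIME equals $(k-1)$-EXPH.

- Equality at *every* predicate type is definable by three rules of rank 0 with a two-valued well-founded model. It follows that total programs of rank at most $j$ and order $j+4$ express every Boolean query in $j$-NEXPTIME or co-$j$-NEXPTIME. For $j=0$ we prove unconditionally that order four is necessary.

- With built-in relations, total programs of rank 0 express exactly the Boolean queries in PH/poly.

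The closest earlier results eliminate higher-order features by rewriting. Troumpoukis and Charalambidis (2018) specialize to first order a class of programs with no existential predicate variables and restricted partial applications. Dasseville et al. (2015) compile away simple non-recursive second-order templates. No translation to first-order programs exists in our setting, because total rank-0 programs express parity, which first-order programs under the well-founded semantics do not. Our upper bound needs a different method, and we credit its ingredients where they are used.

Section 2 fixes the language and Section 3 gives the upper bound. Section 4 defines equality and locates the threshold at order four. Section 5 treats built-in relations, and Section 6 lists open problems. The formal semantics and the longer proofs are in the appendices.

## 2 Rank and Totality: Preliminaries

We use the language of Charalambidis et al. (2025), written in tuple syntax.

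**Definition 1.** A *type* is either $\iota$ or a *predicate type* $\rho_1\to\cdots\to\rho_m\to o$, where $m\ge0$ and the $\rho_l$ are types. The order of $\iota$ is 0 and that of $o$ is 1. The order of any other predicate type is one more than the largest order of its $\rho_l$.

**Definition 2.** *Expressions* are typed variables, predicate constants, and well-typed applications $H(E_1,\ldots,E_l)$ of a variable or predicate constant $H$ to *arguments* $E_1,\ldots,E_l$. An *atom* is an expression of type $o$. A *literal* is an atom, an equality between individual variables, or the negation of one of these. A *rule* has the form $p(R_1,\ldots,R_m)\leftarrow L_1,\ldots,L_s$, where the head is an atom, $p$ is a predicate constant, the $R_l$ are distinct variables, and the $L_l$ are literals. A *program* is a finite set of rules. It is an *$r$-order program* if its constants have order at most $r$ and its variables have order at most $r-1$.

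A variable is *existential* if it occurs in the body of a rule but not in its head. A *partial application* is an argument that is itself an application and whose type is not $o$.

**Definition 3.** The *rank* of a program is the largest order of an existential predicate variable or partial application in it, and is 0 if there are none.

An $r$-order program has rank at most $r-1$, but a program of rank 0 may have any order.

Input and output predicates are first-order, and input predicates do not occur in rule heads. Since we deal with generic queries, programs contain no individual constants. The *universe* $U$ of a database $D$ is its set of individual constants, and we assume $n=|U|\ge2$. Databases are unordered except in Section 5.

An *object* of type $\iota$ is an element of $U$. An object of predicate type is a set of tuples of objects of the argument types. A *point* is a pair $(p,\bar d)$ of a predicate constant and a tuple of objects of its argument types. The well-founded model gives every point one of the values $\mathit{false}<\mathit{undef}<\mathit{true}$. The query defined by a program returns the true output atoms. It is *Boolean* if the output predicate has type $o$.

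**Definition 4.** A program is *total* if, on every database, no output atom is undefined in its well-founded model.

Stratified programs are total (Bogaerts et al. 2024).

For sets $I\subseteq J$, the *interval* $[I,J]$ consists of all $Y$ with $I\subseteq Y\subseteq J$. A predicate with undefined points denotes the interval of its two-valued completions. An atom is true if it holds for all completions of its head and arguments, false if it holds for none, and undefined otherwise. Appendix A gives the details and proves the following facts, which suffice for reading our programs.

- **(WF1)** The value of a point of a non-input predicate is the maximum of the values of its rule bodies, over all values of their existential variables.
- **(WF2)** Let $S$ be a set of points of non-input predicates. Suppose that resetting all points of $S$ to false in the well-founded model makes all their bodies false. Then they are false in that model.
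- **(WF3)** A stratified part of a program that does not depend on the remaining rules has its usual two-valued meaning.

We often translate a formula into a non-recursive program, with one predicate for each subformula and the free variables as head variables. The result is stratified and has no partial applications. Its existential variables are the quantified variables of the formula.

**Example 1.** Let `path(Ord)` say that `Ord` is a strict total order whose consecutive elements are adjacent in the input graph. This is a first-order condition, so it has a stratified definition of rank 0. Add the rules

```
u(X,Y) :- not u(X,Y).
nonham :- not path(u).
```

Every point of `u` is undefined, so `path(u)` examines all binary relations. Thus `nonham` is true if the graph has no Hamilton path, and undefined otherwise. Even a second-order program of rank 0 can therefore reach relations that none of its expressions names. This program is not total, and Section 4 shows that it has no total equivalent of rank 0 below order four. ∎

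Finally, let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. The class $j$-EXPH consists of the problems decided by alternating Turing machines in time $\exp_j(\mathrm{poly}(n))$ with a constant number of alternations. We have
$$j\text{-NEXPTIME}\subseteq j\text{-EXPH}\subseteq j\text{-EXPSPACE}\subseteq(j+1)\text{-EXPTIME}.$$

## 3 Expressive Power of Total Programs of Bounded Rank

Fix an $r$-order program $\mathsf P$ of rank at most $j$ and a database $D$. We do not compute the well-founded model. We construct a set of first-order atoms that contains all the true atoms and none of the false ones, and may treat undefined atoms arbitrarily. There are two obstacles.

**Partially known arguments:** As Example 1 shows, an argument can range over all objects of its type. We choose a single completion instead, one order at a time. The choice must agree with the well-founded model, which we do not know.

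**Equality of arguments:** We can store only a small part of a high-order object. Two objects may agree on the stored part and differ elsewhere, and Section 4 shows that total programs can detect this. We let two opposing players supply places where objects differ. The procedure is correct as soon as one of them is honest, as in symmetric alternation (Canetti 1996; Russell and Sundaram 1998).

### 3.1 Selecting a completion

Let $B$ be a finite set. Let $\mathcal L$ be a family of subsets of $B$ that contains $\emptyset$ and $B$ and is closed under union, and let $F:\mathcal L\to2^B$ be any function.

**Definition 5.** An *$F$-chain* is a sequence of pairs $(I_t,J_t)_{0\le t\le N}$ of members of $\mathcal L$ such that
$$\emptyset=I_0\subseteq\cdots\subseteq I_N\subseteq J_N\subseteq\cdots\subseteq J_0=B$$
and, putting $I_{N+1}=I_N$,
$$I_{t+1}\subseteq F(Y)\subseteq J_t\qquad\text{for all }t\le N\text{ and }Y\in\mathcal L\cap[I_t,J_t].$$
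We write $\mathrm{sel}(F)$ for the union of the sets $I_N$ over all $F$-chains.

Chains are a variant of the well-founded inductions of Denecker and Vennekens (2007), applied to the ultimate approximation of Denecker et al. (2002). We need the following property, which is proved in Appendix B.

**Lemma 1.** *For every $F$-chain, $\mathrm{sel}(F)\in\mathcal L\cap[I_N,J_N]$.*

### 3.2 Representing objects

Call a type *small* if it is $o$ or has order at most $j$, and *large* otherwise. The existential variables of $\mathsf P$ have small types, as do all applications that occur as arguments. The argument types of a small predicate type are small.

**Witnesses:** We create auxiliary typed letters called *witnesses*. For $i=r,r-1,\ldots,1$, consider each pair of distinct letters $a,b$, each a predicate constant or a witness, that have the same type $\rho_1\to\cdots\to\rho_m\to o$ of order $i$. For every large $\rho_l$, create a witness $w_{a,b,l}$ of type $\rho_l$. Its order is less than $i$. The resulting set of witnesses is finite and depends only on $\mathsf P$ and $j$.

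**Names and cells:** The *symbols* are the predicate constants together with two copies $w^+$ and $w^-$ of each witness $w$. The *names* of a small type are its objects. The names of a large type are the symbols of that type.

A *cell* is a formal atom $a(\bar c)$, where $a$ is a symbol and $\bar c$ is a tuple of names of its argument types. The *level* of the cell is the order of $a$. Let $B_i$, $B_i^+$ and $B_i^-$ be the sets of level-$i$ cells headed by predicate constants, by symbols $w^+$, and by symbols $w^-$, respectively.

An *$i$-context* is a set $X$ of cells of level less than $i$. The *row* of a symbol $a$ of order less than $i$ is $\{\bar c:a(\bar c)\in X\}$. Write $a\sim_Xb$ if the symbols $a$ and $b$ have the same type and the same row. On objects, $\sim_X$ is equality, and on tuples it is defined componentwise. A set $Y$ of level-$i$ cells is *$X$-extensional* if $a(\bar c)\in Y$ and $\bar c\sim_X\bar c'$ imply $a(\bar c')\in Y$.

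**Applying the rules:** We instantiate variables by names, in the spirit of the ground instantiation of Bezem (1999). Let $X$ be an $(r+1)$-context, and let $\sigma$ map the variables of a rule to names. A symbol $g$ *holds of* $\bar c$ if $g(\bar c)\in X$, and an object $g$ holds of $\bar c$ if $\bar c\in g$. Every atom or argument $E$ of the body receives a name $v(E)$:

- If $E$ is a variable, then $v(E)=\sigma(E)$.
- If $E$ is a predicate constant of large type, then $v(E)=E$.
- Otherwise $E=H(E_1,\ldots,E_l)$, with $l\ge0$, has a small predicate type. Let $g$ be $\sigma(H)$ if $H$ is a variable, and $H$ otherwise. Then $v(E)$ is the set of tuples $\bar e$ such that $g$ holds of $(v(E_1),\ldots,v(E_l),\bar e)$.

In particular, atoms receive truth values, and hence so does the body. Let $G(X)$ consist of the facts of $D$ and all cells $p(\bar c)$ for which some rule for $p$ has a true body under some $\sigma$ that maps its head variables to $\bar c$.

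### 3.3 The evaluation procedure

For $i=r+1,r,\ldots,1$ and every $i$-context $X$, we define a set of cells $V_i(X)$. Put $V_{r+1}(X)=G(X)$. For $i\le r$, let $Y$, $Z^+$ and $Z^-$ range over the $X$-extensional subsets of $B_i$, $B_i^+$ and $B_i^-$, and put
$$
\begin{aligned}
\Phi_i(X,Y)&=\bigcup_{Z^+}\ \bigcap_{Z^-}\ V_{i+1}(X\cup Y\cup Z^+\cup Z^-),\\
F_{i,X}(Y)&=\Phi_i(X,Y)\cap B_i,\\
V_i(X)&=\Phi_i\bigl(X,\mathrm{sel}(F_{i,X})\bigr).
\end{aligned}
$$
The selection is taken with $\mathcal L$ the family of $X$-extensional subsets of $B_i$. The correctness of the procedure is proved in Appendix B.

**Lemma 2.** *Let $p$ be a first-order predicate constant. If $p(\bar a)$ is true in the well-founded model, then $p(\bar a)\in V_1(\emptyset)$. If it is false, then $p(\bar a)\notin V_1(\emptyset)$.*

It remains to estimate the cost. A fixed small type has at most $\exp_j(\mathrm{poly}(n))$ objects, so the number of cells obeys the same bound. Computing $G$ and testing extensionality take deterministic time $\exp_j(\mathrm{poly}(n))$.

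Repeated pairs can be deleted from a chain, so chains of at most $|B_i|+1$ pairs suffice to define $\mathrm{sel}(F_{i,X})$. Membership in $V_i$ is therefore expressed from membership in $V_{i+1}$ and deterministic tests by a fixed formula. Its quantifiers range over cells, sets of cells, such chains, and positions in them. All of these are strings of length $\exp_j(\mathrm{poly}(n))$. Unfolding the $r$ definitions gives a formula whose number of quantifiers depends only on $r$. We have obtained the following theorem.

**Theorem 1.** *Let $j\ge0$ and let $\mathsf P$ be a program of rank at most $j$ and of any order. There is a $j$-EXPH algorithm that, given a database and a first-order ground atom, accepts if the atom is true in the well-founded model and rejects if it is false. In particular, if $\mathsf P$ is total, its query belongs to $j$-EXPH.*

The proof uses the three-valued semantics only as an approximation of the two-valued consequence operator. It therefore applies equally to the well-founded semantics of any other approximation of that operator in the sense of Denecker et al. (2002), including the most precise one.

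Strings can be encoded as databases, and $(k-2)\text{-EXPH}\subseteq(k-1)\text{-EXPTIME}\subsetneq k\text{-EXPTIME}$ by the time hierarchy theorem. This gives the lower bounds on rank.

**Corollary 1.** *The following hold with no restriction on the order of programs.*

1. *A total program with neither existential predicate variables nor partial applications defines a query in PH.*
2. *For $k\ge2$, some Boolean query in $k$-EXPTIME is not defined by any total program of rank at most $k-2$.*
3. *For $k\ge1$, if total programs of rank at most $k-1$ define all Boolean queries in $k$-EXPTIME, then $k$-EXPTIME $=(k-1)$-EXPSPACE $=(k-1)$-EXPH.*

## 4 Recovering Quantification from Higher Orders

Theorem 1 leaves room for surplus orders to do some work. We now show that they supply one quantifier that the rank does not permit.

**Defining equality:** The usual definition of equality between predicates quantifies over their arguments. The following one has no existential variables. Let `Q` and `R` have any predicate type $\pi$.

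```
equal(Q,R)  :- step(equal,Q,R).
step(E,Q,R) :- E(Q,R).
step(E,Q,R) :- not E(Q,Q).
```

The predicate `step` says that `E(Q,Q)` implies `E(Q,R)`. Requiring this for every `E` is Leibniz's definition of equality. The completions of `equal` provide that universal quantifier, and unfoundedness makes the remaining points false.

**Lemma 3.** *In the well-founded model, `equal(d,d')` is true if $d=d'$ and false otherwise.*

*Proof.* The bodies for `step` contain only variables, so `step` is two-valued by (WF1). For every object $e$, one of its two rules makes `step(e,d,d)` true. Thus `step(equal,d,d)` holds for all completions of `equal`, and `equal(d,d)` is true.

Let $S$ consist of the points `equal(d,d')` with $d\ne d'$. After these are reset to false, `equal` has exactly one completion, the identity relation. For that relation and $d\neq d'$, both bodies for `step` fail. By (WF2), every point of $S$ is false. ∎

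**Testing emptiness:** We use the following characterization, due to Fagin (1974) for $j=0$ and found for all $j$ in Hella and Turull-Torres (2006). In our numbering of orders, every Boolean query in $j$-NEXPTIME is defined by a sentence $\exists\bar W\,\varphi$, where the variables $\bar W$ have order at most $j+1$ and the variables quantified in $\varphi$ have order at most $j$.

Translate $\varphi$ into a non-recursive program of rank at most $j$ that defines a predicate `check` with arguments $\bar W$. Its type $\pi$ has order at most $j+2$. Add the three equality rules for $\pi$ and the rules below, where `W` abbreviates $\bar W$.

```
empty(W) :- not (X=X).
out      :- not equal(check,empty).
```

By (WF3), `check` and `empty` are two-valued. By Lemma 3, `out` is true if `check` is nonempty and false otherwise. Omitting the negation in the last rule defines the complementary query. The predicate `equal` has order at most $j+3$, and `step` has order at most $j+4$. This proves:

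**Theorem 2.** *For $j\ge0$, every Boolean query in $j$-NEXPTIME or co-$j$-NEXPTIME is defined by a $(j+4)$-order program of rank at most $j$ whose well-founded model is always two-valued.*

For $j\geq1$, these are the classes that $(j+1)$-order programs capture under brave and cautious stable reasoning (Charalambidis et al. 2025). For Boolean queries, non-determinism can thus be traded for order while keeping the bound $j$ on the rank.

Theorem 2 also explains why part 3 of Corollary 1 is conditional. Proving that rank $k-1$ does not suffice would separate $(k-1)$-NEXPTIME from $k$-EXPTIME.

For $j=0$, the order in Theorem 2 is optimal. Let $D_{\alpha,\beta}$ be the graph consisting of a clique of size $\alpha$, an independent set of size $\beta$, and all edges between the two. The following theorem is proved in Appendix C.

**Theorem 3.** *For every 3-order program of rank 0 with Boolean output, there is an $m$ with the following property. Whenever $\alpha,\beta,\alpha',\beta'\ge m$, the output cannot be both true on $D_{\alpha,\beta}$ and false on $D_{\alpha',\beta'}$.*

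The graph $D_{m,m}$ has a Hamilton path and $D_{m,m+2}$ does not. The graphs $D_{m,m}$ and $D_{m,m+1}$ differ in the parity of their number of vertices. Both properties are in NP.

**Corollary 2.** *The least order of a total rank-0 program that decides the existence of a Hamilton path is exactly four. The same holds for the parity of the number of vertices.*

## 5 Expressive Power with Built-in Relations

In this section the universe is $\{0,\ldots,n-1\}$. A program may use its successor relation, its first and last elements, and finitely many other first-order *built-in relations* that depend only on $n$. These relations are chosen together with the program, and totality is required for that choice. They play the role of polynomial advice.

By Theorem 1, a total rank-0 program with built-in relations defines a query in PH/poly. We prove the converse for Boolean queries, spending one order on each quantifier.

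**Normal form:** Take a Boolean query in PH/poly and store its advice in a built-in relation. There are constants $m,d$ and a polynomial-time condition $\varphi_m(y_1,\ldots,y_m)$, on the database and relations $y_i\subseteq U^d$, such that the query is $\varphi_0$, where
$$
\begin{aligned}
S_i(y_1,\ldots,y_{i-1})&=\{y\subsetneq U^d:\neg\varphi_i(y_1,\ldots,y_{i-1},y)\},\\
\varphi_{i-1}(y_1,\ldots,y_{i-1})&\iff S_i(y_1,\ldots,y_{i-1})\ne\emptyset .
\end{aligned}
$$
Excluding $y=U^d$ is harmless, since we may pad $y$ with an ignored bit.

**Isolating solutions:** We use the following form of the lemma of Valiant and Vazirani (1986). For every $s$, there is a distribution on systems of at most $s+1$ affine equations over $\mathrm{GF}(2)$ such that each nonempty $S\subseteq\{0,1\}^s$ contains exactly one solution with probability at least $1/(8s)$.

Put $s=n^d$. For some polynomial $q$, at most $2^{q(n)}$ sets $S_i(y_1,\ldots,y_{i-1})$ arise from databases with $n$ elements. Draw at least $8s\,q(n)$ systems independently. The probability that some nonempty one of these sets is isolated by none of the systems is at most $2^{q(n)}e^{-q(n)}<1$.

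Hence, for a constant $c$, there are solution sets $(H_{\bar z})_{\bar z\in U^c}$, depending only on $n$, such that every nonempty $S_i(y_1,\ldots,y_{i-1})$ meets some $H_{\bar z}$ in exactly one element. We store the systems in built-in relations.

**Passing relations as arguments:** Let $\pi_i$ be the predicate type whose arguments have types $\pi_1,\ldots,\pi_{i-1}$, followed by $ci+d$ individuals. Let `W_i` be a variable of type $\pi_i$, let `Z_i` be a tuple of $c$ individual variables, and let `X` be a tuple of $d$ individual variables. Abbreviate `W_1,...,W_i` by `W[i]` and `Z_1,...,Z_i` by `Z[i]`. Values of `W[i]` and `Z[i]` *encode* relations $y_1,\ldots,y_i$: the relation $y_l$ is the set of tuples `X` for which `W_l(W[l-1],Z[l],X)` holds.

Let `phi_m(W[m],Z[m])` express $\varphi_m$ of the encoded relations. Let `hash_i(W[i],Z[i])` express that $y_i\ne U^d$ and $y_i\in H_{\bar z}$, where $\bar z$ is the value of `Z_i`.

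These are polynomial-time conditions. On databases with successor and endpoints, Datalog with negation on input relations expresses every polynomial-time query (see Dantsin et al. 2001). Take such programs, with the $y_l$ as additional inputs. Pass the variables `W[i],Z[i]` through all their intensional predicates, and replace each atom of $y_l$ by the corresponding atom of `W_l`. This gives stratified definitions of rank 0.

**Simulating quantifiers:** For $i=1,\ldots,m$, add the following rules, where `sol_i` has type $\pi_i$. The output is `phi_0`.

```
ok_i(W[i],Z[i])          :- hash_i(W[i],Z[i]), not phi_i(W[i],Z[i]).
next_i(W[i],Z[i],X)      :- W_i(W[i-1],Z[i],X).
next_i(W[i],Z[i],X)      :- not ok_i(W[i],Z[i]).
sol_i(W[i-1],Z[i],X)     :- next_i(W[i-1],sol_i,Z[i],X).
phi_{i-1}(W[i-1],Z[i-1]) :- not sol_i(W[i-1],Z[i],X).
```

The program has rank 0. We show by downward induction that `phi_i` is two-valued and expresses $\varphi_i$. For $i=m$ this follows from (WF3).

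Assume it for $i$. Then `ok_i` and `next_i` are two-valued. Fix values of `W[i-1]` and `Z[i]`, let $\bar z$ be the value of `Z_i`, and put $C=S_i(y_1,\ldots,y_{i-1})\cap H_{\bar z}$. If `W_i` encodes $y$, then `next_i` holds at $\bar x$ exactly when $\bar x\in y$ or $y\notin C$. We need two cases.

- Suppose $C=\emptyset$. The condition holds for every `W_i`, so `sol_i` is true at every $\bar x$.
- Suppose $C=\{y^*\}$. For $\bar x\in y^*$ the condition holds for every `W_i`, so `sol_i` is true at $\bar x$. After the points with $\bar x\notin y^*$ are reset to false, every completion of `sol_i` encodes $y^*$, and the bodies of those points are false. By (WF2), those points are false. There is at least one, since $y^*\ne U^d$.

If $S_i(y_1,\ldots,y_{i-1})$ is empty, the first case applies to every $\bar z$, so `phi_{i-1}` is false. Otherwise the second case applies to some $\bar z$, so `phi_{i-1}` is true whatever happens at the other values of $\bar z$. This completes the induction.

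**Theorem 4.** *A Boolean query on ordered databases is defined by a total rank-0 program with built-in relations if and only if it belongs to PH/poly.*

The inclusion $\mathrm{PH}\subseteq\Sigma_l^p/\mathrm{poly}$ for a fixed $l$ makes PH collapse (Yap 1983). We conclude:

**Corollary 3.** *Unless PH collapses, no fixed level of PH contains, for every rank-0 program, an algorithm that separates true atoms from false ones as in Theorem 1.*

## 6 Conclusions and Future Work

For total programs, the height of the exponential tower in Higher-Order Datalog$^\neg$ is governed by rank. Rank $k$ suffices for $k$-EXPTIME, rank $k-2$ does not, and rank $k-1$ does not unless complexity classes collapse. Additional orders still matter: at rank 0 they reach Boolean NP at order four, and the whole polynomial hierarchy in the presence of built-in relations.

Two questions remain open. First, we have not determined the exact class of total rank-$j$ programs without built-in relations. For Boolean queries it contains $j$-NEXPTIME and co-$j$-NEXPTIME and is contained in $j$-EXPH. Second, Theorem 2 concerns Boolean queries only, because each emptiness test needs its own predicate constant. We do not know whether total rank-0 programs can define the binary query asking for a Hamilton path between two given vertices.

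## References

Bezem, M. 1999. Extensionality of simply typed logic programs. CWI Report PNA-R9907.

Bogaerts, B., Charalambidis, A., Chatziagapis, G., Kostopoulos, B., Pollaci, S. and Rondogiannis, P. 2024. The stable model semantics for higher-order logic programming. arXiv:2408.10563.

Canetti, R. 1996. More on BPP and the polynomial-time hierarchy. *Information Processing Letters* 57.

Charalambidis, A., Kostopoulos, B., Nomikos, C. and Rondogiannis, P. 2025. The power of negation in Higher-Order Datalog. arXiv:2507.20251.

Charalambidis, A., Kostopoulos, B. and Rondogiannis, P. 2026. From time to space: the impact of linearity in Higher-Order Datalog. arXiv:2606.02394.

Charalambidis, A., Nomikos, C. and Rondogiannis, P. 2019. The expressive power of Higher-Order Datalog. arXiv:1907.09820.

Dantsin, E., Eiter, T., Gottlob, G. and Voronkov, A. 2001. Complexity and expressive power of logic programming. *ACM Computing Surveys* 33.

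Dasseville, I., van der Hallen, M., Janssens, G. and Denecker, M. 2015. Semantics of templates in a compositional framework for building logics. arXiv:1507.06778.

Denecker, M., Marek, V. and Truszczyński, M. 2002. Ultimate approximations in nonmonotonic knowledge representation systems. arXiv:cs/0205014.

Denecker, M. and Vennekens, J. 2007. Well-founded semantics and the algebraic theory of non-monotone inductive definitions. *Proc. LPNMR*.

Fagin, R. 1974. Generalized first-order spectra and polynomial-time recognizable sets. *Complexity of Computation*, SIAM-AMS Proceedings 7.

Flum, J., Kubierschky, M. and Ludäscher, B. 1997. Total and partial well-founded Datalog coincide. *Proc. ICDT*.

Hella, L. and Turull-Torres, J. M. 2006. Computing queries with higher-order logics. *Theoretical Computer Science* 355.

Jones, N. D. 2001. The expressive power of higher-order types or, life without CONS. *Journal of Functional Programming* 11.

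Russell, A. and Sundaram, R. 1998. Symmetric alternation captures BPP. *Computational Complexity* 7.

Troumpoukis, A. and Charalambidis, A. 2018. Predicate specialization for definitional higher-order logic programs. arXiv:1808.04176.

Valiant, L. G. and Vazirani, V. V. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47.

Yap, C. K. 1983. Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science* 26.

## Appendix A: The Well-Founded Semantics

We recall the semantics of Bogaerts et al. (2024) in set notation. Fix a program and a database $D$, and let $\Omega$ be the set of all points. A two-valued interpretation is a set $M\subseteq\Omega$, and we write $M(p)=\{\bar d:(p,\bar d)\in M\}$. The set $T(M)$ consists of the facts of $D$ and the points that have a rule body true in $M$, for some values of its existential variables.

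A three-valued interpretation is a pair $I\subseteq J$, where $I$ holds the true points and $J$ the points that are not false. Under an assignment of objects to variables, expressions are evaluated as follows.

- A variable denotes the singleton of its value.
- A predicate constant $p$ denotes $[I(p),J(p)]$.
- An application denotes the least interval containing all results obtained by choosing objects from the denotations of its head and arguments.

The three intervals of type $o$ are the three truth values. Negation exchanges true and false, and conjunction is minimum. Let $A_1(I,J)$ consist of the facts of $D$ and the points having a true body. Let $A_2(I,J)$ consist of the facts of $D$ and the points having a body that is not false. Then $A_1(M,M)=A_2(M,M)=T(M)$, and for $I\subseteq I'\subseteq J'\subseteq J$,
$$A_1(I,J)\subseteq A_1(I',J')\subseteq A_2(I',J')\subseteq A_2(I,J).\tag{1}$$

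Start with $(x_0,y_0)=(\emptyset,\Omega)$. Let $x_{m+1}$ be the least fixpoint of $A_1(\cdot,y_m)$ in $[\emptyset,y_m]$, and let $y_{m+1}$ be the least fixpoint of $A_2(x_m,\cdot)$ in $[x_m,\Omega]$. By Denecker et al. (2002, Propositions 3.1–3.3 and Theorem 3.7), this sequence is well defined and satisfies
$$x_m\subseteq x_{m+1}\subseteq y_{m+1}\subseteq y_m,\qquad x_m\subseteq A_1(x_m,y_m),\qquad A_2(x_m,y_m)\subseteq y_m.\tag{2}$$
Its limit $(I^*,J^*)$ is the well-founded model. In particular, $I^*$ is the least prefixpoint of $A_1(\cdot,J^*)$ and $J^*$ is the least prefixpoint of $A_2(I^*,\cdot)$, in the respective intervals.

**Lemma 4.** *Properties (WF1)–(WF3) hold.*

*Proof.* (WF1) says that $I^*=A_1(I^*,J^*)$ and $J^*=A_2(I^*,J^*)$.

For (WF2), assume that $A_2(I^*\setminus S,J^*\setminus S)$ is disjoint from $S$. By (1), $A_1(I^*\setminus S,J^*)$ is contained both in this set and in $I^*$. So $I^*\setminus S$ is a prefixpoint of $A_1(\cdot,J^*)$, and hence $I^*\cap S=\emptyset$. It follows that $A_2(I^*,J^*\setminus S)\subseteq J^*\setminus S$, and hence $J^*\cap S=\emptyset$.

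For (WF3), proceed stratum by stratum. By the definition of stratification, the predicates of the current stratum occur in its bodies neither under negation nor inside arguments. By (WF1), the points in the least model of the stratum are true. By (WF2), its remaining points are false. ∎

**Lemma 5.** *There are sets*
$$\emptyset=I_0\subseteq\cdots\subseteq I_N=I^*\subseteq J^*=J_N\subseteq\cdots\subseteq J_0=\Omega,$$
*all invariant under the automorphisms of $D$, such that, with $I_{N+1}=I_N$,*
$$I_{t+1}\subseteq A_1(I_t,J_t)\quad\text{and}\quad A_2(I_t,J_t)\subseteq J_t\qquad(t\le N).\tag{3}$$
*Consequently, $I_{t+1}\subseteq T(M)\subseteq J_t$ for all $M\in[I_t,J_t]$.*

*Proof.* For each $m$, iterate $A_1(\cdot,y_m)$ from $x_m$. By (1) and (2), the iterates increase and stay below the least fixpoint $x_{m+1}$, so they reach it. List the pairs $(z,y_m)$ for these iterates $z$. Concatenate the lists for $m=0,1,\ldots$ until $(I^*,J^*)$ is reached.

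The first inclusion of (3) holds by construction. At the end of a list it reads $x_{m+1}\subseteq A_1(x_{m+1},y_m)$. The second follows from $A_2(z,y_m)\subseteq A_2(x_m,y_m)\subseteq y_m$. All the operations used commute with automorphisms of $D$. The final assertion follows from (1). ∎

## Appendix B: Proofs of Section 3

*Proof of Lemma 1.* Let $(I_t,J_t)$ and $(I'_s,J'_s)$ be two $F$-chains. We show $I_t\subseteq J'_s$ and $I'_s\subseteq J_t$ by induction on $t+s$. This is immediate if $t=0$ or $s=0$. Otherwise, by the induction hypothesis, $Y=I_{t-1}\cup I'_s\in\mathcal L$ lies in both $[I_{t-1},J_{t-1}]$ and $[I'_s,J'_s]$. Hence $I_t\subseteq F(Y)\subseteq J'_s$. The other inclusion is symmetric.

Thus every set in the union defining $\mathrm{sel}(F)$ is contained in $J_N$. One of these sets is $I_N$, and their union belongs to $\mathcal L$. ∎

From now on, $(I_t,J_t)_{t\le N}$ is the sequence of Lemma 5.

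**The intended values of the witnesses.** We assign an object $\lambda(w)$ to each witness. The procedure does not compute these objects; they serve only in its analysis. Put $K_t(p)=[I_t(p),J_t(p)]$ for a predicate constant, and $K_t(w)=\{\lambda(w)\}$ for a witness. We define $\lambda$ in the order in which the witnesses were created, so that $K_t(a)$ and $K_t(b)$ are known when the pair $a,b$ is considered.

Suppose $K_t(a)\cap K_t(b)=\emptyset$ for some $t$, and take the least such $t$. The lower end of one of these intervals is not contained in the upper end of the other. So some tuple $\bar e_{ab}$ belongs to all members of one interval and to no member of the other. Let $\lambda(w_{a,b,l})$ be its $l$-th component. If there is no such $t$, put $\lambda(w_{a,b,l})=\emptyset$. Since the intervals only shrink as $t$ grows, we have:

> **(W)** Whenever $K_t(a)\cap K_t(b)=\emptyset$, the tuple $\bar e_{ab}$ belongs to all members of one of these intervals and to no member of the other. Each of its components of large type is $\lambda(w)$ for a witness $w$ of order lower than that of $a$.

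**Definition 6.** Let $X$ be an $i$-context and $t\le N$. Let $h$ map each symbol of order less than $i$ to an object of its type, and extend $h$ by the identity on objects of small type. We call $h$ a *$t$-realization* of $X$ if the following hold for symbols and witnesses of order less than $i$.

- **(R1)** $a(\bar c)\in X$ if and only if $h(\bar c)\in h(a)$.
- **(R2)** If $a\sim_Xb$, then $h(a)=h(b)$.
- **(R3)** $h(p)\in K_t(p)$ for every predicate constant $p$.
- **(R4)** $\lambda(w)\in\{h(w^+),h(w^-)\}$ for every witness $w$.

A $t$-realization is also an $s$-realization for every $s\le t$. By (R1) and (R2), tuples of names of order less than $i$, of matching types, satisfy
$$h(\bar c)=h(\bar c')\iff\bar c\sim_X\bar c'.\tag{4}$$
The implication from left to right uses only (R1). By (4), the following sets are $X$-extensional:
$$
\begin{aligned}
I_s^h&=\{p(\bar c)\in B_i:h(\bar c)\in I_s(p)\},\\
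J_s^h&=\{p(\bar c)\in B_i:h(\bar c)\in J_s(p)\},\\
Z_h^\pm&=\{w^\pm(\bar c)\in B_i^\pm:h(\bar c)\in\lambda(w)\}.
\end{aligned}
$$
The sets $Z_h^+$ and $Z_h^-$ are the honest moves of the two players.

**Lemma 6.** *Let $i\le r$ and let $h$ be a $t$-realization of an $i$-context $X$. Let $Y\in[I_t^h,J_t^h]$, $Z^+\subseteq B_i^+$ and $Z^-\subseteq B_i^-$ be $X$-extensional. If $Z^+=Z_h^+$ or $Z^-=Z_h^-$, then $h$ extends to a $t$-realization of the $(i+1)$-context $X'=X\cup Y\cup Z^+\cup Z^-$.*

*Proof.* By symmetry, assume $Z^+=Z_h^+$. For symbols of order $i$, let $K(p)=K_t(p)$ and $K(w^+)=K_t(w)$, and let $K(w^-)$ be the set of all objects of the type of $w$. Define
$$K'(a)=\{d\in K(a):\text{for all }\bar c,\ \ h(\bar c)\in d\iff a(\bar c)\in X'\}.$$

By (4) and extensionality, the row of $a$ never imposes opposite requirements on the same tuple $h(\bar c)$. Each requirement is compatible with $K(a)$. For a predicate constant this is because $Y\in[I_t^h,J_t^h]$, for $w^+$ it is because $Z^+=Z_h^+$, and for $w^-$ it is trivial. An interval constrains each tuple independently, so $K'(a)$ is a nonempty interval.

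Let $a\sim_{X'}b$ be distinct symbols of order $i$. We claim that $K(a)\cap K(b)\ne\emptyset$. This is clear if either symbol has the form $w^-$. Otherwise, suppose the intersection is empty, and take the tuple given by (W), identifying $w^+$ with $w$. Its small components are their own names, and by (R4) its large components are images of names. So it equals $h(\bar c)$ for some $\bar c$. Since $a$ and $b$ have the same row, a member of $K'(a)$ and a member of $K'(b)$ agree on this tuple. This contradicts (W) and proves the claim.

Take an element of $K(a)\cap K(b)$ and alter it at the tuples $h(\bar c)$ as the common row prescribes. The result lies in $K'(a)\cap K'(b)$. Thus the intervals $K'(a)$ within one $\sim_{X'}$-class intersect pairwise. Each lower end is then contained in each upper end, so the union of the lower ends belongs to all of them.

Let $h$ map every symbol of the class to that union. Conditions (R1)–(R4) hold by construction. ∎

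Call a set $V$ of cells *$(h,t)$-correct up to level $i$* if, for every cell $p(\bar c)\in B_1\cup\cdots\cup B_i$,
$$h(\bar c)\in I_{t+1}(p)\ \Longrightarrow\ p(\bar c)\in V\ \Longrightarrow\ h(\bar c)\in J_t(p).$$
Here $B_{r+1}=\emptyset$. The condition involves $h$ only on names of order less than $i$.

**Lemma 7.** *If $h$ is a $t$-realization of an $i$-context $X$, then $V_i(X)$ is $(h,t)$-correct up to level $i$.*

*Proof.* We use downward induction on $i$, for all $t$, $X$ and $h$ simultaneously.

Let $i=r+1$, and define $M$ by $M(p)=h(p)$. By (R3), $M\in[I_t,J_t]$. By (R1) and induction on the three cases defining $v$, the object $h(v(E))$ is the value of $E$ in $M$ under the assignment $h\circ\sigma$. Existential variables have small types, so their names range over all their possible values. Therefore
$$p(\bar c)\in G(X)\iff(p,h(\bar c))\in T(M),$$
and Lemma 5 gives the result.

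Now let $i\le r$. We first prove:

> $(*)$ For $s\le t$ and every $X$-extensional $Y\in[I_s^h,J_s^h]$, the set $\Phi_i(X,Y)$ is $(h,s)$-correct up to level $i$.

By Lemma 6 and the induction hypothesis, $V_{i+1}(X\cup Y\cup Z^+\cup Z^-)$ is $(h,s)$-correct up to level $i$ whenever one of $Z^+,Z^-$ is honest. If $h(\bar c)\in I_{s+1}(p)$, the choice $Z^+=Z_h^+$ puts $p(\bar c)$ in this set for every $Z^-$, so $p(\bar c)\in\Phi_i(X,Y)$. If $h(\bar c)\notin J_s(p)$, the choice $Z^-=Z_h^-$ excludes $p(\bar c)$ for every $Z^+$, so $p(\bar c)\notin\Phi_i(X,Y)$. This proves $(*)$.

Restricted to $B_i$, statement $(*)$ shows that $(I_s^h,J_s^h)_{s\le t}$ is an $F_{i,X}$-chain. By Lemma 1, $\mathrm{sel}(F_{i,X})$ is $X$-extensional and lies in $[I_t^h,J_t^h]$. Applying $(*)$ to it with $s=t$ completes the induction. ∎

*Proof of Lemma 2.* There are no symbols or witnesses of order 0, so the identity on small objects is an $N$-realization of the empty 1-context. Apply Lemma 7 with $i=1$ and $t=N$, recalling that $I_{N+1}=I^*$ and $J_N=J^*$. ∎

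## Appendix C: Proof of Theorem 3

We adapt the procedure to $r=3$ and $j=0$. At this order the witnesses can be omitted, which allows the entire procedure to respect the symmetries of the database. We use names, cells and $G$ as in Section 3.2, with the predicate constants as the only symbols.

Let $D=D_{\alpha,\beta}$, and let $\Gamma$ be the group of permutations that preserve each of its two parts. It acts on objects and points. It acts on cells by renaming individuals and fixing symbols. *Invariant* means invariant under $\Gamma$.

For $i\le3$ and an invariant $i$-context $X$, let $\mathcal L_{i,X}$ consist of the invariant subsets of $B_i$, which for $i\le2$ must also be $X$-extensional. Define $V'_4=G$ and
$$F'_{i,X}(Y)=V'_{i+1}(X\cup Y)\cap B_i\quad(Y\in\mathcal L_{i,X}),\qquad V'_i(X)=V'_{i+1}\bigl(X\cup\mathrm{sel}(F'_{i,X})\bigr).$$

**Lemma 8.** *Let $i\le3$ and let $X$ be an invariant $i$-context. Suppose that $h$ satisfies (R1) and (R3) for $X$ and $t$, and that each $h(p)$ is invariant. Then $V'_i(X)$ is $(h,t)$-correct up to level $i$.*

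*Proof.* We use downward induction on $i$. The sets $I_s^h$ and $J_s^h$ are invariant, because $I_s$ and $J_s$ are invariant and $h$ commutes with $\Gamma$. For $i\le2$ they are also extensional. Indeed, the row of a first-order symbol is an entire relation, so (R1) implies (R2). Thus these sets belong to $\mathcal L_{i,X}$.

As in the last paragraph of the proof of Lemma 7, it now suffices to show the following. For $s\le t$ and $Y\in\mathcal L_{i,X}\cap[I_s^h,J_s^h]$, the set $V'_{i+1}(X\cup Y)$ is $(h,s)$-correct up to level $i$.

*Case $i=3$.* Fix a rule and an assignment $\sigma$ of names, and compute $v$ in $X\cup Y$. We claim that, for every atom or argument $E$ of the body, $h(v(E))$ belongs to the denotation of $E$ in $(I_s,J_s)$ under $h\circ\sigma$.

For a variable this is immediate. A constant of large type that occurs as an argument has order at most two, so (R3) applies. In the remaining case $E$ is an atom $H(\bar E)$. Put $\bar c=v(\bar E)$. By induction on $E$, $h(\bar c)$ is a permitted choice of objects for the arguments. It remains to choose an object for $H$ that gives the result $v(E)$.

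- If $H$ is a variable, choose $h(\sigma(H))$. If it is a constant of order at most two, choose $h(H)$. These choices work by (R1).
- If $H$ is a constant of order three, choose $J_s(H)$ when $H(\bar c)\in Y$, and $I_s(H)$ otherwise. These choices work because $Y\in[I_s^h,J_s^h]$.

This proves the claim. Hence a body that is true in $(I_s,J_s)$ is true under $v$, and a body that is true under $v$ is not false in $(I_s,J_s)$. All existential variables are individual variables, so
$$(p,h(\bar c))\in A_1(I_s,J_s)\ \Longrightarrow\ p(\bar c)\in G(X\cup Y)\ \Longrightarrow\ (p,h(\bar c))\in A_2(I_s,J_s).$$
Correctness follows from (3).

*Case $i\le2$.* Extend $h$ to the constants of order $i$ by
$$h(p)=I_s(p)\cup\{h(\bar c):p(\bar c)\in Y\}.$$
This object is invariant, and it lies in $K_s(p)$ because $Y\subseteq J_s^h$.

To check (R1), suppose $h(\bar c)\in h(p)$. Then either $p(\bar c)\in I_s^h\subseteq Y$, or $h(\bar c)=h(\bar c')$ for some $p(\bar c')\in Y$. In the latter case $\bar c\sim_X\bar c'$, so $p(\bar c)\in Y$ by extensionality. The converse is immediate. The induction hypothesis now applies to $X\cup Y$ and $s$. ∎

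*Proof of Theorem 3.* By Lemma 8 with $i=1$ and $t=N$, the output atom belongs to $V'_1(\emptyset)$ if it is true, and does not if it is false. Let $m\ge2$ bound the arities of the predicate constants and the number of variables in any rule. We show that this membership is the same for all $\alpha,\beta\ge m$.

An orbit of cells is specified by the head, the non-individual arguments, the equalities among the individual arguments, and the part of the graph containing each individual argument. The same specifications occur for all $\alpha,\beta\ge m$. Regarding invariant sets as sets of orbits therefore identifies the invariant sets of cells across all these graphs. The identification preserves unions, intersections, inclusions, the input facts, and equality of first-order rows. In particular, it preserves the families $\mathcal L_{i,X}$.

The orbits of assignments $\sigma$ for a rule have specifications of the same kind, which again do not depend on $\alpha,\beta\ge m$. Given an invariant context, the orbit of $\sigma$ determines the orbit of the head cell. By induction on expressions, it also determines the orbit of every cell consulted in the body, and hence the truth value of the body. So $G$ maps invariant contexts to invariant sets, and is the same map on sets of orbits for all these graphs.

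By downward induction on $i$, the same holds for $F'_{i,X}$, its chains, its selection, and $V'_i$. The output atom forms an orbit by itself, so its membership in $V'_1(\emptyset)$ is independent of $\alpha,\beta\ge m$. It therefore cannot be true on one of these graphs and false on another. ∎
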